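# Two Norms Are Not Enough: Tight Bounds for Linear Approximators of Minimum-Cost Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to polylogarithmic factors, how well undirected minimum-cost flow can be captured by one $\ell_\infty$ term and one $\ell_1$ term. Fix a graph with polynomially bounded integer capacities and lengths, and a length budget $s$. A *two-term approximator* is a pair of matrices $P,Q$, which may depend on $s$, such that $\max\{\|Pd\|_\infty,\|Qd\|_1\}$ approximates
$$\min_{f\text{ routes }d}\ \max\{\mathrm{congestion}(f),\ \mathrm{length}(f)/s\}$$
for every demand $d$. The parallel algorithm of Kyng and Sulser uses such a pair, of quality $\tilde O(1/\phi)$, on unit-capacity, unit-length graphs of conductance $\phi$.

We prove that the optimal worst-case quality with polynomially many rows is $\tilde\Theta(\min\{\phi^{-1/2},m^{1/6}\})$ on these graphs and $\tilde\Theta(n^{1/3})$ on weighted graphs. If any number of $\ell_p$ terms is allowed, the answers are $\tilde\Theta(\min\{\phi^{-1/2},m^{1/8}\})$ and $\tilde\Theta(n^{1/4})$. The lower bounds hold for planar graphs.

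The upper bounds are existential and come from a new structure theorem. On every graph, a linear routing together with one layer of $\tilde O(n)$ clipped linear measurements is polylogarithmically competitive for congestion and cost at the same time.

## 1 Introduction: Approximators for Minimum-Cost Flow

Fast first-order algorithms for undirected flow problems rest on a geometric fact: the optimal value, as a function of the demand $d$, is close to a standard norm of a linear image of $d$. The minimum congestion is within a polylogarithmic factor of some $\|Pd\|_\infty$ [14]. The minimum length is within a polylogarithmic factor of some $\|Qd\|_1$ [12, 15]. Sherman [16, 17] showed how to use such matrices as preconditioners, and they underlie the nearly-linear-work parallel algorithms for maximum flow and transshipment [1, 12, 15].

Minimum-cost flow involves both quantities. Once the length budget $s$ has been guessed, the relevant norm is
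$$\mathrm{opt}_s(d)=\min_{Bf=d}\ \max\{\mathrm{cong}(f),\ \mathrm{len}(f)/s\}.$$
A seminorm $\nu$ is an *approximator of quality $\kappa$* for $(G,s)$ if
$$\nu(d)\le \mathrm{opt}_s(d)\le\kappa\,\nu(d)\qquad\text{for all demands }d.$$
It is *two-term* if $\nu(d)=\max\{\|Pd\|_\infty,\|Qd\|_1\}$. It is *multi-term* if $\nu(d)=\max_i\|Q_id\|_{p_i}$ for some exponents $p_i\in[1,\infty]$.

Kyng and Sulser [10] recently extended area-convexity [18] to mixed $\ell_\infty$–$\ell_1$ regression. They obtained a $(1+\epsilon)$-bicriteria algorithm with $\tilde O(m/(\epsilon\phi))$ work and $\tilde O(1/(\epsilon\phi))$ depth on $\phi$-expanders with unit capacities and lengths. The factor $1/\phi$ is the quality of their two-term approximator, which in our notation is $P=D^{-1}$ and $Q=\mathrm{Id}/(2s)$, where $D$ is the degree matrix. They ask for an extension to general graphs.

### What does a fixed budget buy?

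Fact 1 of [10] states that one pair $P,Q$ serving all congestion and length bounds can require quality $\Omega(\sqrt n)$. An algorithm that searches for $s$ is free to change its matrices with every guess, however. The folklore obstruction to simultaneous routing, a short edge in parallel with many long paths, does not address this freedom. Its hard demands lie on a line, where any single norm can be represented exactly. This leaves three questions.

- **(Q1)** For a fixed budget, does every graph have a two-term approximator of polynomial size and polylogarithmic quality? Do further $\ell_p$ terms help?
- **(Q2)** Is $1/\phi$ the right quality on expanders?
- **(Q3)** If linear maps do not suffice, how much nonlinearity is needed?

### Length-constrained expansion and flow structure

The closest positive results come from length-constrained routing. Hop-constrained oblivious routing [3] and length-constrained expander decompositions [8] control congestion together with a prescribed bound on path length. Flow emulators and shortcuts [5, 6] handle all lengths, but their output is another graph, on which a flow problem remains to be solved. Nested length-constrained hierarchies were introduced in [7] for distance labeling. We build on this line of work. To our knowledge, neither a polynomial lower bound for fixed-budget approximators nor a polylogarithmic approximation of minimum-cost flow by a sum of thresholded linear measurements was known.

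### 1.1 Our Contributions

We answer Q1 and Q2 with matching bounds. A *unit graph* has all capacities and lengths equal to one. Throughout, weights are polynomially bounded positive integers and $\tilde O$ hides factors polylogarithmic in $n$.

**Theorem 1 (Optimal Linear Approximators).** *Let $\kappa^*$ be an entry of the following table.*

| Graph class | Two-term | Multi-term |
|---|---|---|
| Unit graphs with at most $m$ edges and conductance at least $\phi\in(0,1]$ | $\min\{\phi^{-1/2},\,m^{1/6}\}$ | $\min\{\phi^{-1/2},\,m^{1/8}\}$ |
| Weighted graphs with at most $n$ vertices | $n^{1/3}$ | $n^{1/4}$ |

1. *For every $R\ge2$, there are a planar graph in the class and a budget for which every approximator of the given type with at most $R$ rows has quality $\Omega(\kappa^*/\log^{1/3}R)$. In the two-term case, only the rows of $P$ need to be counted.*
2. *For every graph in the class and every budget $s>0$, there is an approximator of the given type with $\tilde O(n)$ rows and quality $\tilde O(\kappa^*)$.*

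So the answer to Q1 is no, even for planar unit graphs. On expanders, the quality in [10] can be improved quadratically, and no better power of $\phi$ is possible.

The upper bounds are derived from our answer to Q3. Let $\mathrm{clip}(z,b)$ be the point of $[-b,b]$ nearest to $z$.

**Theorem 2 (Threshold Routing).** *For every graph there are a linear map $T$ and $\tilde O(n)$ triples $(\psi_r,b_r,F'_r)\in\mathbb R^V\times\mathbb R_{\ge0}\times\mathbb R^E$ with the following property. For every $\tau>0$ and every demand $d$ that can be routed with congestion at most $\tau$, the flow*
$$f=Td+\sum_r \mathrm{clip}\big(\langle\psi_r,d\rangle,\ \tau b_r\big)\,F'_r$$
*routes $d$ exactly and satisfies*
$$\mathrm{cong}(f)\le\tilde O(\tau),\qquad \mathrm{len}(f)\le\tilde O(1)\cdot\min\{\mathrm{len}(g):Bg=d,\ \mathrm{cong}(g)\le\tau\}.$$

The triples do not depend on the demand, on $\tau$, or on a budget. The clipping cannot be dropped, because a linear map with these guarantees would give a two-term approximator of polylogarithmic quality.

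**Why thresholds?** We arrange clusterings of $G$ in a two-dimensional grid. One axis is a length scale and the other is the level in an expander hierarchy. Moving the demand along one side of the grid gives a routing of low congestion, and moving it along another gives a routing of low length. The two differ by a sum of circulations, indexed by the cells of the grid squares. We apply each circulation only up to the capacity of its cell. The applied amounts bound the congestion, and the amounts left over bound the length.

The exponents in Theorem 1 are the price of replacing these thresholds by linear maps. The lower-bound graph shows that this price must be paid.

**Scope.** The lower bounds concern linear approximators and are not running-time lower bounds. The upper bounds are existence statements. They do not by themselves speed up the algorithm of [10], whose solver requires separate operator-norm bounds on the two terms. Under that stronger requirement, quality $\Omega(1/\phi)$ is unavoidable (Remark 5).

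**Open problem: fast threshold routing.** Our construction uses a fixed-point theorem. Can the triples of Theorem 2 be computed, in implicit form, with $\tilde O(m)$ work and $\tilde O(1)$ depth?

### 1.2 Organization of the Paper

Section 3 proves the lower bounds. It then states our main technical result, Theorem 6, and derives the upper bounds and Theorem 2 from it. Section 4 reviews length-constrained expansion and proves the version we need. Section 5 proves Theorem 6.

## 2 Preliminaries

### 2.1 Graphs

Graphs $G=(V,E,c,l)$ are simple, connected and undirected, with $n\ge2$ vertices and $m$ edges. Capacities $c_e$ and lengths $l_e$ are integers in $[1,\mathrm{poly}(n)]$. We orient the edges arbitrarily and let $(Bf)(v)$ be the net inflow of $f\in\mathbb R^E$ at $v$. A *demand* is a vector $d\in\mathbb R^V$ whose entries sum to zero. We write
$$\mathrm{cong}(f)=\max_e|f_e|/c_e,\qquad \mathrm{len}(f)=\sum_el_e|f_e|,\qquad W=\sum_ec_el_e.$$
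Note that $\mathrm{len}(f)\le W\,\mathrm{cong}(f)$. Let $T$ route demands on a fixed spanning tree. Then
$$\mathrm{cong}(Td)\le\|d\|_1,\qquad \mathrm{len}(Td)\le W\|d\|_1.\tag{1}$$

The conductance of a unit graph is $\min_S|\partial S|/\min\{\mathrm{vol}(S),\mathrm{vol}(V\setminus S)\}$, and it is at least $1/m$. For edge weights $w$, the shortest-path metric is $\mathrm{dist}_w$. Balls are closed and diameters are measured in all of $G$. We use two known results.

- **(F1) Congestion approximators [14].** There is a matrix $P_0$ with $O(n)$ rows such that $\|P_0d\|_\infty\le\min_{Bf=d}\mathrm{cong}(f)\le\tilde O(1)\|P_0d\|_\infty$ for all demands $d$.
- **(F2) Sparse covers [2].** There are $\omega=O(\log n)$ and $\delta=\Theta(1/\log n)$, with $\delta\le1/16$, such that every $n$-point metric has a family of sets of diameter at most $1/4$ with two properties. Every ball of radius $4\delta$ lies in some set, and every point lies in at most $\omega$ sets.

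### 2.2 Linear Algebra and Probability

Inequalities and absolute values of vectors are entrywise, and $z_+=\max\{z,0\}$. Let $\varepsilon$ be a vector of independent uniform signs. The following facts are standard.

- **(F3) Khintchine's inequality and type 2 [11].** We have $\|a\|_2\le\sqrt2\,\mathbb E|\langle a,\varepsilon\rangle|$. For $p\in[2,\infty]$ and $u_i\in\mathbb R^R$, we have $\mathbb E\|\sum_i\varepsilon_iu_i\|_p\le O(\sqrt{\ln 2R})\,(\sum_i\|u_i\|_p^2)^{1/2}$.
- **(F4) Bounded differences [13].** Let $Z_1,\dots,Z_R$ be functions of $k$ independent variables, each changing by at most $\Delta$ when one variable changes. Then $\mathbb E\max_iZ_i\le\max_i\mathbb EZ_i+\Delta\sqrt{k\ln(R)/2}$.
- **(F5) Row reduction in $\ell_1$ [19].** For every matrix $Q_0$ with $N$ columns there is $Q$ with $O(N\log 2N)$ rows such that $\|Q_0u\|_1\le\|Qu\|_1\le2\|Q_0u\|_1$ for all $u$.

## 3 Application: Tight Bounds for Linear Approximators

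### 3.1 Lower Bounds

We glue many copies of the folklore example at one vertex. For $k\ge1$ and $h\ge2$, the *flower* $\mathcal F(k,h)$ has a hub $o$ and $s=kh$ tips $v_1,\dots,v_s$. Each tip is joined to the hub by one edge and by $k$ paths of $h$ edges. All these paths are internally disjoint.

The flower is a planar unit graph with $kh(kh+1)$ edges. Its conductance is at least $1/(2h)$. To see this, let each tip send one unit along each of its routes to the hub, and let each inner vertex send two units along its own path. The congestion is below $2h$, so $|\partial S|\ge\mathrm{vol}(S)/(2h)$ whenever $o\notin S$.

The *weighted flower* replaces the $k$ long paths of each tip by one path of two edges, with capacity $k$ and lengths $1$ and $h-1$. It has $2kh+1$ vertices.

In both graphs we use the budget $s=kh$. For $x\in\mathbb R^s$, let $d(x)=\sum_ix_i(\mathbf 1_{v_i}-\mathbf 1_o)$.

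**Lemma 3.** *In both flowers:*

1. $\mathrm{opt}_s(d(x))\le\|x\|_\infty$ *for every $x$;*
2. $\mathrm{opt}_s(d(e_i))\le1/k$ *for every standard basis vector $e_i$;*
3. $\mathrm{opt}_s(d(x))\ge1/2$ *if $k$ entries of $x$ have absolute value one.*

*Proof.* For item 1, use the direct edges. For item 2, use the long routes, which gives congestion $1/k$ and length $h=s/k$. For item 3, consider a flow of congestion $\tau$. At each of the $k$ tips, at least $1-\tau$ units travel along long routes. The length is therefore at least $(1-\tau)s$, and $\max\{\tau,1-\tau\}\ge1/2$. ∎

Item 1 restricts the terms with $p\le2$, and item 2 restricts those with $p>2$. In the manner of type and cotype arguments, we show that a random demand of intermediate support then escapes all terms.

**Lemma 4.** *In both flowers, an approximator has quality $\Omega(\sqrt h)$ in each of the following cases.*

1. *It is two-term, $P$ has at most $R$ rows, and $k\ge\sqrt h\,\ln 2R$.*
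2. *It is multi-term with at most $R$ rows in total, and $k\ge h\ln 2R$.*

*Proof.* Split the tips into $k$ blocks of size $h$. Independently in each block, choose a uniform tip and give it a uniform sign. Let $x\in\{0,\pm1\}^s$ be the result. By Lemma 3(3), it suffices to show $\mathbb E\,\nu(d(x))=O(1/\sqrt h)$. We identify each row $q$ of a matrix with the vector $a$ given by $a_i=\langle q,d(e_i)\rangle$.

Consider a term $\|Qd\|_p$ with $1\le p\le2$. Each row satisfies $\mathbb E\langle a,x\rangle^2=\|a\|_2^2/h$. By Jensen's inequality and (F3),
$$\mathbb E|\langle a,x\rangle|^p\le(\|a\|_2^2/h)^{p/2}\le(2/h)^{p/2}\,\mathbb E|\langle a,\varepsilon\rangle|^p.$$
Lemma 3(1) gives $\|Qd(\varepsilon)\|_p\le1$. Summing over the rows, however many there are, we obtain
$$\mathbb E\|Qd(x)\|_p\le\sqrt{2/h}.\tag{2}$$

*Case 1.* By Lemma 3, every row of $P$ has $\|a\|_1\le1$ and $\|a\|_\infty\le1/k$. Since $\cosh t\le1+t^2$ for $|t|\le1$,
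$$\mathbb E\,e^{\pm k\langle a,x\rangle}=\prod_{\text{blocks}}\frac1h\sum_{i\in\text{block}}\cosh(ka_i)\le e^{k^2\|a\|_2^2/h}\le e^{k/h}.$$
Summing over rows and signs and applying Jensen's inequality gives
$$\mathbb E\|Pd(x)\|_\infty\le\frac{\ln 2R}k+\frac1h\le\frac2{\sqrt h}.$$
Together with (2), this proves the claim.

*Case 2.* For a term with $p>2$, condition on the chosen tips. By Lemma 3(2), $Qd(x)$ is a randomly signed sum of $k$ vectors of norm at most $1/k$. By (F3), its expected norm is $O(\sqrt{\ln(2R)/k})=O(1/\sqrt h)$. With (2), every term thus has expectation $O(1/\sqrt h)$.

Changing the choice in one block changes any term by at most $2/k$. There are at most $R$ terms, so by (F4) taking their maximum adds at most $\sqrt{2\ln(R)/k}=O(1/\sqrt h)$. ∎

**Proof of Theorem 1(1).** Take the least $k$ allowed by Lemma 4. In the two-term case, the flower has $O(h^3\log^2R)$ edges and the weighted flower has $O(h^{3/2}\log R)$ vertices. In the multi-term case, these numbers are $O(h^4\log^2R)$ and $O(h^2\log R)$.

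Choose $h$ as large as the size bound permits, subject also to $2h\le1/\phi$ for unit graphs. Then $\sqrt h=\Omega(\kappa^*/\log^{1/3}R)$ in all four cases. If no $h\ge2$ is permitted, the claimed bound is a constant and a single edge suffices. ∎

**Remark 5.** The operator-norm hypotheses in [10, Lemma 3] say that $\|PBf\|_\infty\le\mathrm{cong}(f)$ and $\|QBf\|_1\le\mathrm{len}(f)/s$ hold separately. On $\mathcal F(h,h)$, the random demand above has one routing of congestion $1/h$ and another of length $s/h$. Such a pair therefore has quality at least $h/2$. This is the folklore argument, and it shows that the matrices of [10] are optimal up to a logarithm in this narrower class. Theorem 1 makes no such hypothesis.

### 3.2 Upper Bounds

We now state the technical result, whose proof is deferred to Section 5. A *test* $r$ consists of a vector $\psi_r\in\mathbb R^V$, a threshold $b_r\ge0$, a scale $h_r$ and a flow $F_r$. Given a family of tests and a demand $d$, put
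$$z_r=\langle\psi_r,d\rangle,\qquad \Phi_\tau(d)=\sum_rh_r\,(|z_r|-\tau b_r)_+.$$

**Theorem 6.** *Let $H$ be a power of two with $2\le H\le\mathrm{poly}(n)$. There are a number $1\le\alpha\le\tilde O(1)$ and $\tilde O(n)$ tests, divided into at most $\alpha$ groups, such that the following hold for every demand $d$ and every $\tau>0$.*

1. *If $Bf=d$ and $\mathrm{cong}(f)\le\tau$, then $\Phi_\tau(d)\le\alpha\,\mathrm{len}(f)$.*
2. *The flow $f=\sum_r\mathrm{clip}(z_r,\tau b_r)F_r$ satisfies*
$$\mathrm{cong}(f)\le\alpha\tau,\qquad \mathrm{len}(f)+H\|d-Bf\|_1\le\alpha\,\Phi_\tau(d).$$
3. *The tests of a group share one scale $h\in[1,H]$ and one threshold $b$. Within each group, $\sum_r|z_r|\le\|d\|_1$.*
4. *If $G$ is a unit graph, each group with $b>0$ has a number $\lambda>0$ with two properties. The group has at most $\alpha m/\lambda$ tests. If $d$ can be routed with congestion at most $1$, each of these tests satisfies $|z_r|\le(1+\lambda/h)b$.*

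**Proof of Theorem 2.** Take $H\in[2W,4W)$ and $F'_r=F_r-TBF_r$. The flow in Theorem 2 is then $f+T(d-Bf)$, with $f$ as in Theorem 6(2), so it routes $d$.

Let $g$ be a shortest routing of $d$ of congestion at most $\tau$. Then $\Phi_\tau(d)\le\alpha\,\mathrm{len}(g)\le\alpha\tau W$. By (1), our flow has congestion at most $(\alpha+\alpha^2)\tau$ and length at most $\alpha^2\mathrm{len}(g)$. ∎

Next we replace the thresholds of one group by a linear map. Write $\mathrm{exc}(u)=\sum_r(|u_r|-1)_+$. The use of sparse random signs to realize a sum of $\ell_1$ and $\ell_2$ inside $L_1$ is classical [20].

**Lemma 7.** *Let $0<X\le K$ and $Y>0$. Let $\mathcal U$ be the set of $u\in\mathbb R^N$ with*
$$\mathrm{exc}(u)\le K,\qquad\|u\|_\infty\le1+X,\qquad\sum_r\min\{|u_r|,1\}\le KY.$$
*For each item below, there is a seminorm $\nu$ as described such that $\nu(u)\le1$ implies $\mathrm{exc}(u)\le K$ for all $u\in\mathbb R^N$.*

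1. *$\nu(u)$ is $\|u\|_\infty$, or $\|Qu\|_1$ with $O(N\log 2N)$ rows, and $\nu=O(1+\min\{X,\sqrt Y\})$ on $\mathcal U$.*
2. *$\nu$ is a multiple of an $\ell_p$ norm, and $\nu=O(1+(XY)^{1/4})$ on $\mathcal U$.*

*Proof.* Write $u\in\mathcal U$ as $u'+u''$, where $u'_r=\mathrm{clip}(u_r,1)$. Then
$$\|u'\|_\infty\le1,\quad\|u'\|_1\le KY,\qquad\|u''\|_\infty\le X,\quad\|u''\|_1\le K.$$

*Item 1.* If $X\le\max\{1,\sqrt Y\}$, take $\|u\|_\infty$. Otherwise $K>1$. Let the $\xi_r$ be independent, equal to each of $\pm1$ with probability $1/(2K)$ and zero otherwise. Put $\nu_0(u)=\mathbb E|\langle u,\xi\rangle|$, which is the $\ell_1$ norm of a linear image of $u$. On $\mathcal U$,
$$\nu_0(u)\le\|u'\|_2/\sqrt K+\|u''\|_1/K\le\sqrt Y+1.$$
For arbitrary $u$, let $N(t)$ count the entries with $|u_r|>t$. Conditioning on the support of $\xi$ and applying Jensen's inequality,
$$\nu_0(u)\ge\mathbb E\max_r|u_r\xi_r|\ge\int_0^\infty\big(1-e^{-N(t)/K}\big)\,dt\ge\frac12\int_0^\infty\min\{1,N(t)/K\}\,dt.$$
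Suppose $\nu_0(u)<1/2$. The integral over $[0,1]$ forces $N(1)<K$. The integral over $[1,\infty)$ then equals $\mathrm{exc}(u)/K$, so $\mathrm{exc}(u)<K$. Now apply (F5) to $3\nu_0$.

*Item 2.* If $X\le2$, take $\|u\|_\infty$. Otherwise take $\nu(u)=\|u\|_p/K^{1/p}$ with $1\le p<\infty$. The implication holds because $\mathrm{exc}(u)\le\|u\|_p^p$. On $\mathcal U$ we have $\nu\le Y^{1/p}+X^{1-1/p}$. If $Y\le2$, let $p=1$. Otherwise let $1/p=\ln X/\ln(XY)$. Both summands then equal $\exp(\ln X\ln Y/\ln(XY))\le(XY)^{1/4}$. ∎

On expanders we will stop at scale $H\approx1/\phi$. The remaining demand is handled by a single-commodity form of the flow shortening lemma of Kolman and Scheideler [9].

**Lemma 8.** *In a unit graph of conductance at least $\phi$, a demand $d$ that can be routed with congestion $\tau>0$ can be routed with congestion $2\tau$ and length $O(\phi^{-1}\log n)\|d\|_1$.*

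*Proof.* Let $f$ be a shortest routing of congestion at most $2\tau$. Since lengths are integral, there are integral optimal dual potentials $\pi$. By complementary slackness, flow moves only toward strictly larger potentials, and every edge with potential gap at least $2$ carries $2\tau$. Hence
$$\mathrm{len}(f)\le\langle\pi,d\rangle\le(\max\pi-\min\pi)\|d\|_1.$$

For an integer $i\in[\min\pi,\max\pi)$, let $S_i=\{v:\pi(v)\le i\}$. The net flow out of $S_i$ is $-d(S_i)\le\tau|\partial S_i|$. So at least half of the edges of $\partial S_i$ join level $i$ to level $i+1$, and both levels have volume at least $|\partial S_i|/2$.

It follows that $\mathrm{vol}(S_i)$ grows by a factor $1+\phi/2$ per step while it is at most $m$. The same holds for $\mathrm{vol}(V\setminus S_i)$ as $i$ decreases. Thus $\max\pi-\min\pi=O(\phi^{-1}\log n)$. ∎

**Proof of Theorem 1(2).** We may assume $s\le W$, because $\mathrm{opt}_s=\mathrm{opt}_W$ for larger $s$. Apply Theorem 6 with $\tau=1$ and with $H$ chosen below. Call $d$ *feasible* if $\mathrm{opt}_s(d)\le1$. For a feasible demand, each group contributes at most $\alpha s$ to $\Phi_1(d)$.

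*One seminorm per group.* For a group with $b=0$, use $h\sum_r|z_r|/(\alpha s)$. This is at most $1$ on feasible demands.

For a group of $N$ tests with $b>0$, put $u=(z_r/b)_r$ and $K=\alpha s/(hb)$. Its contribution to $\Phi_1$ is $hb\cdot\mathrm{exc}(u)$. We use Lemma 7, with $X$ and $Y$ chosen so that all feasible demands give $u\in\mathcal U$.

- On weighted graphs, take $X=K$ and $Y=N/K$. Then $XY=\tilde O(n)$.
- On unit graphs, take $X=\min\{K,\lambda/h\}$ and $Y=\min\{N/K,2h\}$. The bound $2h$ is valid because $\|u\|_1\le\|d\|_1/b\le2s/b\le2hK$. Then
$$(XY)^2\le K\cdot\frac\lambda h\cdot\frac NK\cdot2h=2\lambda N=\tilde O(m).$$

For a two-term approximator, use Lemma 7(1), and stack the $\ell_\infty$ terms into $P$ and the $\ell_1$ terms into $Q$. For a multi-term approximator, use Lemma 7(2) and take the maximum. In either case we get a seminorm $\nu$ with $\tilde O(n)$ rows.

If $\nu(d)\le1$, every group contributes at most $\alpha s$, so $\Phi_1(d)\le\alpha^2s$. Theorem 6(2) then gives a flow with
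$$\mathrm{cong}(f)\le\alpha,\qquad\mathrm{len}(f)+H\|d-Bf\|_1\le\alpha^3s.\tag{3}$$

*Bounds in $n$ and $m$.* Take $H\in[2W,4W)$. By (1) and (3), $\nu(d)\le1$ implies $\mathrm{opt}_s(d)\le2\alpha^3$.

Note that $\min\{X,\sqrt Y\}\le(XY)^{1/3}$. On feasible demands, the two-term seminorm is therefore $\tilde O(n^{1/3})$ for weighted graphs and $\tilde O(m^{1/6})$ for unit graphs. The multi-term seminorm is $\tilde O(n^{1/4})$ and $\tilde O(m^{1/8})$, respectively. Dividing $\nu$ by the corresponding bound gives the approximator.

*The bound in $\phi$.* We may assume $\phi\ge1/m$. Take $H\in[2/\phi,4/\phi)$, use the two-term construction, and append $P_0$ from (F1) to $P$. Since $Y\le2H$, we have $\nu=\tilde O(\phi^{-1/2})$ on feasible demands.

Suppose $\nu(d)\le1$. By (F1) and (3), the residual $d-Bf$ can be routed with congestion $\tilde O(1)$ and has $\ell_1$ norm at most $\alpha^3\phi s$. Lemma 8 routes it with congestion $\tilde O(1)$ and length $\tilde O(s)$. Hence $\mathrm{opt}_s(d)=\tilde O(1)$, and rescaling gives quality $\tilde O(\phi^{-1/2})$. This approximator is also multi-term. ∎

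## 4 Length-Constrained Expansion Review

A length-constrained expander decomposition lengthens edges so that vertices that remain close can be connected with small length and congestion [8]. We need a nested hierarchy, as in [7], but with one sequence of length increases serving all scales. We give a short proof using the exponential demand of [8] and Kakutani's theorem. A different fixed-point argument is used for oblivious routing in [4].

Let $M=\sum_ec_e$. Given vectors $x_j\in\mathbb R^E_{>0}$, define
$$w_{ij}=l/2^i+x_j,\qquad A_j(v)=\sum_{e\ni v}c_e\,x_j(e),\qquad A_j(S)=\sum_{v\in S}A_j(v).$$

**Lemma 9.** *For integers $I,J\ge1$, there are vectors $x_0\ge x_1\ge\dots\ge x_{J+1}$ with $x_j\ge2^{-j}$ and $A_j(V)\le10\cdot2^{-j}M$, and a number $\gamma=O(I\log n)$, with the following property. For all $0\le i\le I$ and $0\le j\le J$, there are vectors $\Lambda^{ij}_v\in\mathbb R^E_{\ge0}$, one per vertex, such that:*

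1. $\sum_vA_j(v)\Lambda^{ij}_v\le\gamma c$;
2. $\langle l,\Lambda^{ij}_v\rangle\le\gamma2^i$ *for every $v$;*
3. *if $\mathrm{dist}_{w_{i,j+1}}(u,v)\le2$, then some flow $g$ has $Bg=\mathbf 1_u-\mathbf 1_v$ and $|g|\le\Lambda^{ij}_u+\Lambda^{ij}_v$.*

*Proof.* Let $\eta=10(I+1)\ln n$. For vertex weights $A\ge0$ and $y\in\mathbb R^E_{\ge0}$, put
$$\Psi_{i,A}(y)=\eta\langle c,y\rangle+\sum_vA(v)\ln Z_v,\qquad Z_v=\sum_z\exp\big(-\mathrm{dist}_{l/2^i+y}(v,z)\big).$$
Distances are minima of affine functions of $y$, so $\Psi_{i,A}$ is convex. We have $1\le Z_v\le n$. Hence minimizers exist, and comparison with $y=0$ shows that each satisfies $\langle c,y\rangle\le A(V)/(10(I+1))$.

*The fixed point.* Let $\mathcal Y$ be the compact convex set of tuples $(y_{ij})_{0\le i\le I,\,0\le j\le J}$ with $y_{ij}\ge0$ and $\langle c,y_{ij}\rangle\le2^{-j}M/(I+1)$. Each tuple determines
$$x_j=2^{-j}\mathbf 1+\sum_i\ \sum_{j'\ge j-1}y_{ij'}\qquad(0\le j\le J+1).$$
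These vectors decrease in $j$ and satisfy $\langle c,x_j\rangle\le5\cdot2^{-j}M$. Thus $A_j(V)\le10\cdot2^{-j}M$.

Map the tuple to $\prod_{i,j}\operatorname{argmin}\Psi_{i,A_j}$. This is a nonempty convex subset of $\mathcal Y$, and the map has a closed graph by continuity. Kakutani's theorem gives a tuple in which every $y_{ij}$ minimizes $\Psi_{i,A_j}$.

*The flows.* Fix $i$ and $j$, and measure distances by $l/2^i+y_{ij}$. Let $\rho_v(z)=e^{-\mathrm{dist}(v,z)}/Z_v$. At a minimizer over the nonnegative orthant, some subgradient is nonnegative. By the chain rule, it has the form
$$\eta c-\sum_vA_j(v)\Lambda'_v,\qquad\Lambda'_v=\sum_z\rho_v(z)\,\Pi_{vz},$$
where $\Pi_{vz}$ is a convex combination of indicator vectors of shortest $v$–$z$ paths. Therefore $\sum_vA_j(v)\Lambda'_v\le\eta c$. Moreover,
$$2^{-i}\langle l,\Lambda'_v\rangle\le\sum_z\rho_v(z)\,\mathrm{dist}(v,z)=\sum_z\rho_v(z)\ln\frac1{\rho_v(z)}-\ln Z_v\le\ln n.$$

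Let $u,v$ be as in item 3. Since $x_{j+1}\ge y_{ij}$, we have $\mathrm{dist}(u,v)\le2$, and so $\rho_v\le e^4\rho_u$. For each $z$, send $\rho_v(z)$ units from $v$ to $z$ along the paths of $\Pi_{vz}$, and then from $z$ to $u$ along those of $\Pi_{uz}$. The resulting flow has $|g|\le\Lambda'_v+e^4\Lambda'_u$. Take $\Lambda^{ij}_v=e^4\Lambda'_v$ and $\gamma=e^4\eta$. ∎

## 5 Joint Congestion/Length Thresholds

Let $H=2^I$, and let $\omega,\delta$ be as in (F2). Let $J=O(\log n)$ be the least integer with $10\cdot2^{-J}M\le\delta$. Fix the objects of Lemma 9. In particular, $A_J(V)\le\delta$.

### 5.1 Partitions of Unity for Theorem 6

We smooth sparse covers into partitions of unity, as is done for $\ell_1$-oblivious routing in [15]. One extra step is needed: we ignore $x_j$ wherever its local mass is tiny. This keeps nonzero thresholds bounded away from zero, which the bounds in terms of $m$ require.

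Call $v$ *$(i,j)$-heavy* if its $l$-ball of radius $\delta2^i$ has $A_j$-weight greater than $\delta$, and *light* otherwise. A heavy vertex stays heavy when $i$ increases or $j$ decreases. Put $\beta=4\omega/\delta$.

**Lemma 10.** *For $0\le i\le I$ and $0\le j\le J$, there are a family $\mathcal S_{ij}$ of nonempty vertex sets and functions $\chi_S:V\to[0,1]$ with $\sum_{S\in\mathcal S_{ij}}\chi_S=1$, such that:*

1. *each vertex is in at most $\omega$ sets, and each set has $w_{ij}$-diameter less than $1$;*
2. *if $\chi_S(v)>0$, then $S$ contains the $w_{ij}$-ball of radius $3\delta$ around $v$;*
3. *for every edge $e=uv$,*
$$\sum_S|\chi_S(u)-\chi_S(v)|\le\beta w'_e,\qquad w'_e=l_e/2^i+x_j(e)\cdot\mathbf 1[u,v\text{ are both }(i,j)\text{-heavy}].$$

*Proof.* Apply (F2) to $\mathrm{dist}_{w'}$. With the distance to the empty set taken as infinite, define
$$\theta_S(v)=\min\{\delta,\ (\mathrm{dist}_{w'}(v,V\setminus S)-3\delta)_+\},\qquad\chi_S=\theta_S\Big/\sum_{S'}\theta_{S'}.$$
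The denominator is at least $\delta$. Each $\theta_S$ is $1$-Lipschitz, and at most $2\omega$ of them are nonzero on the ends of a given edge. Normalizing multiplies $\ell_1$ distances by at most $2/\delta$, which proves item 3. Item 2 follows from $w'\le w_{ij}$.

It remains to bound the diameter. Consider a simple path of $l$-length $L$. Mark its first light vertex. Then repeatedly mark the next light vertex that lies more than $\delta2^i$ beyond the last mark, measured by $l$ along the path. There are at most $1+L/(\delta2^i)$ marks. Their $l$-balls of radius $\delta2^i$ cover all light vertices of the path, and each ball has $A_j$-weight at most $\delta$.

Since $c\ge1$, the path edges with a light end have total $x_j$-length at most $\delta+L/2^i$. Thus $\mathrm{dist}_{w_{ij}}\le2\,\mathrm{dist}_{w'}+\delta$, and each set has $w_{ij}$-diameter at most $1/2+\delta<1$. ∎

If $i=0$ or $j=0$, every edge has $w_{ij}$-length at least $1$. The sets of $\mathcal S_{ij}$ are then singletons.

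**Lemma 11.** *If $v$ is $(i+1,j)$-heavy, its $w_{ij}$-ball of radius $3\delta$ has $A_j$-weight greater than $\delta$.*

*Proof.* This is clear if the ball contains the $l$-ball of radius $\delta2^{i+1}$ around $v$. Otherwise some simple path from $v$ has $l/2^i$-length at most $2\delta$ and $x_j$-length greater than $\delta$. Take its shortest prefix of $x_j$-length greater than $\delta$. All vertices of the prefix except the last lie in the ball. They touch every edge of the prefix, so their $A_j$-weight exceeds $\delta$. ∎

### 5.2 The Grid of Tests for Theorem 6

**Nodes.** The grid has nodes $(i,t)$, with rows $0\le i\le I$ numbered upward and columns $0\le t\le2J$ numbered rightward. Node $a=(i,t)$ carries the family $\mathcal S_{i,\lceil t/2\rceil}$. For a set $S$ of this family, let $\mu_{a,S}$ be the probability distribution on $S$ proportional to $A_{\lfloor t/2\rfloor}$. A step to the right thus alternately changes the sets and the distributions on them, as in Räcke's routing [14].

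**Tests.** A unit square with lower left corner $(i,t)$ has *scale* $h=2^i$ and *level* $j=\lceil t/2\rceil$. A test $r$ of the square chooses a set $S_a$ at each of the four corners $a$, subject to $U_r=\bigcap_aS_a\ne\emptyset$. Define
$$\psi_r=\prod_a\chi_{S_a},\qquad h_r=h.$$
If $A_j(U_r)\le\delta$, set $b_r=0$. Otherwise let $b_r$ be the power of two in $[8\beta A_j(U_r),\,16\beta A_j(U_r))$.

The function $\psi_r$ vanishes outside $U_r$, and the functions of one square sum to $1$. Each vertex lies in at most $\omega^4$ sets $U_r$ per square. Nonzero thresholds lie in $[1,\mathrm{poly}(n)]$. The rightmost squares have level $J$, so all their thresholds are zero.

**Flows.** Consider adjacent nodes $a,a'$. Let $i$ be the larger of their row indices and $t$ the smaller of their column indices. We assign the vectors $\Lambda_v=\Lambda^{i,\lfloor t/2\rfloor}_v$ to the side $aa'$.

Let $S$ at $a$ and $S'$ at $a'$ intersect. Both sets have diameter less than $1$ under $w_{i,\lfloor t/2\rfloor+1}$, because $\lceil(t+1)/2\rceil=\lfloor t/2\rfloor+1$. So Lemma 9(3) applies to all $u\in S$ and $v\in S'$. Averaging gives a flow $g=g^{aa'}_{SS'}$ with
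$$Bg=\mu_{a,S}-\mu_{a',S'},\qquad|g|\le\sum_v\big(\mu_{a,S}(v)+\mu_{a',S'}(v)\big)\Lambda_v.\tag{4}$$
We choose these flows so that $g^{a'a}_{S'S}=-g^{aa'}_{SS'}$. Along row $0$ and column $0$, the sets $S$ and $S'$ are the same singleton, and we take $g=0$.

A test $r$ determines one such flow on each side of its square. By Lemma 9(2), each has length at most $4\gamma h_r$. Let $F_r$ be their sum, with the sides oriented counterclockwise. For squares in the top row, we leave out the top side. By (4),
$$\mathrm{len}(F_r)\le16\gamma h_r,\qquad\|BF_r\|_1\le2\ \text{ in top squares},\qquad BF_r=0\ \text{ in all other squares}.\tag{5}$$

### 5.3 Proof of Theorem 6

Group the tests by square and threshold. There are $O(\log^2n)$ squares, so there are $\tilde O(n)$ tests and $\tilde O(1)$ groups. Item 3 holds because the functions $\psi_r$ of a square are nonnegative and sum to $1$. We prove the other items with polylogarithmic factors, and let $\alpha$ be the largest factor needed.

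**Item 1.** Fix a square of scale $h=2^i$ and level $j$. For $e=uv$, write $\Delta_r(e)=|\psi_r(u)-\psi_r(v)|$. Let $\bar x_e=x_j(e)$ if both ends of $e$ are $(i+1,j)$-heavy, and $\bar x_e=0$ otherwise.

Every corner carries a family $\mathcal S_{i'j'}$ with $i'\in\{i,i+1\}$ and $j'\ge j$. The $\ell_1$ distance between two product distributions is at most the sum of the distances between their factors. So Lemma 10(3) gives
$$\sum_r\Delta_r(e)\le4\beta\,(l_e/h+\bar x_e).\tag{6}$$

Let $E'=\{e:\bar x_e>l_e/h\}$. Suppose $\Delta_r(e)>0$ for some $e\in E'$. Then $\psi_r(v)>0$ at an $(i+1,j)$-heavy end $v$ of $e$. Since $w_{i'j'}\le w_{ij}$, Lemma 10(2) shows that $U_r$ contains the $w_{ij}$-ball of radius $3\delta$ around $v$. By Lemma 11, $b_r\ne0$.

Only edges touching $U_r$ have $\Delta_r(e)>0$, and (6) gives $\Delta_r(e)\le8\beta x_j(e)$ on $E'$. Therefore every test, including those with threshold zero, satisfies
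$$\sum_{e\in E'}c_e\Delta_r(e)\le b_r.$$
If $Bf=d$ and $\mathrm{cong}(f)\le\tau$, it follows that
$$|z_r|\le\sum_e|f_e|\Delta_r(e)\le\tau b_r+\sum_{e\notin E'}|f_e|\Delta_r(e).$$
For $e\notin E'$, (6) gives $\sum_r\Delta_r(e)\le8\beta l_e/h$. So the square contributes at most $8\beta\,\mathrm{len}(f)$ to $\Phi_\tau(d)$. Summing over the squares proves item 1.

**Item 4.** For a group in a square of level $j$, take $\lambda=2^j$. The number of tests of the square with nonzero threshold is at most
$$\sum_rb_r\le16\beta\omega^4A_j(V)\le160\beta\omega^4m/\lambda.$$
Since $l_e=1$ and $x_j(e)\ge1/\lambda$, (6) gives $\Delta_r(e)\le4\beta(1+\lambda/h)x_j(e)$. If $d$ has a routing of congestion at most $1$ and $b_r>0$, then
$$|z_r|\le\sum_e\Delta_r(e)\le4\beta(1+\lambda/h)A_j(U_r)\le(1+\lambda/h)b_r.$$

**Item 2: congestion.** We have $|f|\le\tau\sum_rb_r|F_r|$. Fix a square of level $j$, one of its sides, and an end $a$ of that side, in column $t_a$. Let $\Lambda^{i'j'}_v$ be the vectors assigned to the side, and put $q=\lfloor t_a/2\rfloor$. The definitions give $j'\le q\le j$, so $A_j\le A_q\le A_{j'}$.

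The tests of the square that choose a given set $S$ at $a$ have total threshold at most $16\beta\omega^3A_j(S)$. Summing over the tests of the square, we get for every vertex $v$
$$\sum_rb_r\,\mu_{a,S_a}(v)\le16\beta\omega^3\sum_{S\ni v}A_j(S)\frac{A_q(v)}{A_q(S)}\le16\beta\omega^4A_{j'}(v).$$
By (4) and Lemma 9(1), this end of this side contributes at most $16\beta\omega^4\gamma\,c$ to $\sum_rb_r|F_r|$. There are eight such contributions per square. Hence $\mathrm{cong}(f)=\tilde O(\tau)$.

**Item 2: length and residual.** For adjacent nodes $a,a'$, define
$$g^{aa'}=\sum_{S\cap S'\ne\emptyset}\langle\chi_S\chi_{S'},d\rangle\,g^{aa'}_{SS'},\qquad d_a=\sum_S\langle\chi_S,d\rangle\,\mu_{a,S}.$$
By (4), $Bg^{aa'}=d_a-d_{a'}$. For $a$ in row $0$, we have $d_a=d$.

Take any square with side $aa'$. Summing out the choices at its other two corners gives
$$\sum_{r\text{ in the square}}z_r\,g^{aa'}_{S_aS_{a'}}=g^{aa'}.\tag{7}$$
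Now consider the unclipped flow $f^*=\sum_rz_rF_r$. By (7), every interior side of the grid appears twice with opposite signs and cancels. The left and bottom boundaries carry zero flow, and the top boundary was left out. Only the right boundary remains:
$$f^*=\sum_{i=0}^{I-1}g^{(i,2J)(i+1,2J)},\qquad Bf^*=d-d_{(I,2J)}.$$

Let $\zeta_r=z_r-\mathrm{clip}(z_r,\tau b_r)$. Then
$$f=f^*-\sum_r\zeta_rF_r,\qquad\Phi_\tau(d)=\sum_rh_r|\zeta_r|.$$
In the rightmost squares all thresholds are zero, so $z_r=\zeta_r$ there. Applying (7) to these squares gives $\mathrm{len}(f^*)\le4\gamma\,\Phi_\tau(d)$. With (5), we obtain
$$\mathrm{len}(f)\le20\gamma\,\Phi_\tau(d).$$

Finally, $\|d_{(I,2J)}\|_1$ is at most the sum of $|z_r|=|\zeta_r|$ over the top right square. All top squares have scale $H/2$. By (5),
$$\|d-Bf\|_1\le\|d_{(I,2J)}\|_1+2\sum_{r\text{ in top squares}}|\zeta_r|\le\frac{6\,\Phi_\tau(d)}H.$$
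This proves item 2 and completes the proof. ∎
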